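# A Distributed Conditional Gradient Method with $\tilde O(k^{-3/2})$ Convergence in Communication Rounds on Domains of Small Gaussian Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex optimization on a graph with $m$ nodes and diameter $\Delta$. Each node accesses a private constraint set by linear minimization. All these sets lie in a known convex set of diameter $D$ and Gaussian width $w$, and a bound on the optimal multipliers is known. We give a deterministic method that reaches accuracy $\epsilon$ in $\tilde O(\Delta\min\{D/\epsilon,(w/\epsilon)^{2/3}\})$ communication rounds while sending $\tilde O(mw^2/\epsilon^2)$ bits in total. Each node performs $O(D^2/\epsilon^2)$ linear minimizations, plus a term that depends on smoothness. One node also computes centers of subsets of the known set. On the $\ell_1$ ball, the error after $k$ rounds is $\tilde O((\Delta/k)^{3/2})$ and the number of bits is logarithmic in the dimension. We prove lower bounds for randomized algorithms with no linear span assumption. Up to logarithms, the round bound is optimal in terms of $D$, $w$ and $\epsilon$ for messages of bounded length on graphs such as paths and grids. The bit bound is optimal up to logarithms on every graph for high-dimensional $\ell_1$ and nuclear norm balls.

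## I. Introduction

In distributed optimization, the $m$ nodes of a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ cooperate to solve

$$
\begin{array}{ll}\underset{x_1,\dots,x_m}{\text{minimize}}& f(x)=\frac1m\sum_{i\in\mathcal V}f_i(x_i)\\ \text{subject to}& x_i=x_j\ \ \forall\{ij\}\in\mathcal E,\qquad x_i\in X_i\ \ \forall i\in\mathcal V.\end{array}\tag{1}
$$

Only node $i$ knows the convex function $f_i$ and the convex set $X_i\subset\mathbb R^n$. Conditional gradient methods access $X_i$ through the *linear minimization oracle* $c\mapsto\operatorname{argmin}_{x\in X_i}\langle c,x\rangle$. On $\ell_1$ balls, nuclear norm balls and similar atomic domains, this oracle is often much cheaper than a proximal oracle.

Yu and Açıkmeşe [1] derived such a method from an RC circuit. It uses one oracle call and one communication round per iteration, and converges at rate $O(1/\sqrt k)$. They left open whether one can match the $O(1/k)$ rate known for a common constraint set [2], and whether RLC circuits give better methods. With several oracle calls per round, $O(1/\epsilon)$ rounds and $O(1/\epsilon^2)$ calls are attainable [3]. For nonsmooth problems on Euclidean balls, $1/\epsilon$ rounds are necessary for algorithms that obey a span condition [4], [5].

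These results count real vectors as messages. Counting bits goes back to Tsitsiklis and Luo [6], and for private convex sets, cutting plane methods use $\tilde O(mn^2)$ bits [7]. Sparse messages reduce the cost when the atoms of one domain are distributed [8], and in statistical learning with $\ell_1$-bounded models [9].

Our starting point is that the method of [1] can be run by transmitting only oracle outputs, since a neighbor can rebuild the iterates from them. When these outputs are vertices of an $\ell_1$ ball, a message has $O(\log n)$ bits. The guarantee, however, requires order $1/\epsilon^2$ rounds. This raises the following question.

*On an atomic domain, how few rounds, bits and linear minimizations suffice for (1), and can one method attain all three?*

We assume that all $X_i$ lie in a known set $K$ of diameter $D$ and Gaussian width $w$, that the $f_i$ are smooth, and that a bound on the multipliers is known. Our contributions are as follows.

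1. We give a method that uses $\tilde O(\Delta\min\{D/\epsilon,(w/\epsilon)^{2/3}\})$ rounds and $O(m\log^4m\cdot w^2/\epsilon^2)$ bits. Each node makes $O(D^2/\epsilon^2)$ oracle calls, plus a smoothness term. For polylogarithmic $w$, the rate in rounds is $\tilde O((\Delta/k)^{3/2})$. The method communicates on a spanning tree, whose root also computes centers of subsets of $K$.
2. We prove a lower bound on rounds for messages of any fixed length and arbitrary content. It matches up to logarithms when two sets of $m/4$ nodes lie at distance $\Omega(\Delta)$. A packing argument shows that the bit bound is tight up to $\log^4m$ on high-dimensional $\ell_1$ and nuclear norm balls. On these domains, solving (1) costs hardly more bits than announcing its solution to every node.
3. We extend the upper bounds to composite local constraints.

The closest work on the exponent $2/3$ is centralized. Steiner points of nested sets move little [10]. This was recently used to speed up Lipschitz [11] and smooth [12] minimization over the $\ell_1$ ball, the latter to the rate $\tilde O(k^{-3})$; see also [13]. Applying that rate to averaged Moreau envelopes would also give the exponent $2/3$, with real-valued messages and accurate proximal steps. But the standard conditional gradient bound for *one* such step is already $D^2/\epsilon^2$ calls, which is our budget for the whole run. Our method uses a much weaker penalty, so its local problems are cheap and its messages can be coarse.

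We combine the Steiner point estimate of [10] with consensus ADMM [14] and level methods [15]. Our compression scheme builds on herding [16] and on merging by binary counting [17]. The round lower bound places pointer chasing, used for networks in [18], inside an alternating chain like that of [4].

Section II collects preliminaries. Sections III and IV give the algorithm and its complexity, Section V treats composite constraints, and Section VI gives examples. All proofs are in the Appendix.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $C,c$ for positive universal constants. The notation $\tilde O$ hides logarithmic factors. For $x=(x_1,\dots,x_m)$ and $y=(y_1,\dots,y_m)$, let

$$\bar x=\tfrac1m\textstyle\sum_i x_i,\quad (\Pi x)_i=x_i-\bar x,\quad \langle x,y\rangle_m=\tfrac1m\sum_i\langle x_i,y_i\rangle,\quad \|x\|_m^2=\langle x,x\rangle_m .$$

### A. Graphs and communication

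The graph $\mathcal G$ is undirected, connected and known to all nodes. It has $m\ge2$ nodes and diameter $\Delta$, and we put $\Lambda=\lfloor\log_2m\rfloor+1$. We fix a rooted spanning tree of depth at most $\Delta$.

In one *round*, each node may send a bit string to each neighbor. The *bit cost* is the total length of all strings sent. As usual, timing carries no information: a node's output is determined by its own data, any shared randomness, and the concatenation of the bits it receives.

### B. Convex analysis

For a nonempty compact convex $S\subset\mathbb R^n$, let $N_S$ be its normal cone, $P_S$ the projection onto it, and $h_S(g)=\max_{y\in S}\langle g,y\rangle$. Its *Gaussian width* is $w(S)=\mathbb E\,h_S(g)\ge0$, where $g\sim\mathcal N(0,I_n)$.

Throughout, $K$ is compact and convex, with diameter $D>0$ and width $w\ge D/\sqrt{2\pi}$. We use the seminorm

$$\|\xi\|_K=\max_{a\in K-K}\langle \xi,a\rangle .$$

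Let $H(t)$ be the base-two logarithm of the largest number of points of $K$ at pairwise distance at least $t$. We need three known facts.

**(F1)** [20] The convex hull of $N$ unit vectors has width at most $\sqrt{2\ln N}$. Also $H(t)\le Cw^2/t^2$ (Sudakov) and $w\le C\int_0^\infty\sqrt{H(t)}\,dt$ (Dudley). The last two hold for nonconvex sets as well.

**(F2)** [21] There are vectors $a_1,a_2,\ldots$ with $\|a_j\|^2\le Cw^2/\ln(j+1)$ such that $K-K$ lies in the closed convex hull of $\{0,a_1,a_2,\dots\}$. For the unit $\ell_1$ ball, the $2n$ vectors $\pm2e_i$ suffice.

**(F3)** [22, Thm. 2] Let $\varphi$ be convex and $\beta'$-smooth, and let $S$ have diameter at most $D$. The conditional gradient method finds $x\in S$ with $\max_{y\in S}\langle\nabla\varphi(x),x-y\rangle\le\delta$ using $O(1+\beta'D^2/\delta)$ gradients and linear minimizations.

## III. Algorithm

Connect each node, at potential $x_i$, to a common bus at potential $z$. The connection is a resistor of conductance $\gamma$ in parallel with an inductor carrying current $\lambda_i$. For fixed $z$ and $\lambda_i$, the node settles at the minimizer over $X_i$ of

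$$\varphi_i(x_i)=f_i(x_i)+\langle\lambda_i,x_i-z\rangle+\tfrac\gamma2\|x_i-z\|^2 .\tag{2}$$

ADMM would now update both $z$ and $\lambda$. We instead compare the energy of the circuit with a target level. If the energy is low, we update only the currents. If it is high, we obtain a half-space far from $z$ that contains the solution, provided the level is attainable, and we move only the bus. This requires two tools.

### A. Centers

Fix $z_0\in K$. For nonempty compact convex $S\subseteq K$, define the *projection center* $P_S(z_0)$ and the *Steiner center* $\mathbb E[\nabla h_S(g)]=\mathbb E[h_S(g)g]$. Both belong to $S$. The second bound below is essentially from [10].

**Lemma 1.** *Let $\mathbf c$ be either center and $0<r\le D$. Suppose that $K=S_0\supseteq\dots\supseteq S_M\neq\emptyset$ are compact and convex, with $\operatorname{dist}(\mathbf c(S_{j-1}),S_j)\ge r$ for all $j$. Then $M\le D^2/r^2$ for the projection center, and $M\le6(w/r)\sqrt{\ln(2D/r)}$ for the Steiner center.*

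### B. Averaging with few bits

**Lemma 2.** *For each $\tau>0$ there is a deterministic protocol with memory, called a channel of tolerance $\tau$, with the following properties. In its $j$-th use, each node $i$ supplies an arbitrary $u_i^j\in K-K$, and after $2\Delta$ rounds all nodes learn a vector $q^j$. For every $t$,*

$$\Big\|\sum_{j\le t}(\bar u^j-q^j)\Big\|_K\le\tau ,$$

*and the bit cost of the first $t$ uses is*

$$O\Big(m\Lambda t+m\Lambda^4w^2\sum_{j\le t}\Big(\frac{\|u^j\|_m^2}{\tau^2}+\frac1\tau\Big)\Big).$$

The tolerance bounds the *cumulative* error, however often the channel is used.

### C. The method

Let $\rho>0$ be the multiplier bound in Assumption 2 below. A *phase* takes a level $\ell\in\mathbb R$ and an accuracy $\eta\in(0,D]$, and sets

$$
T=\Big\lceil\min\Big\{\frac{13D}\eta,\ 19\Big(\frac w\eta\Big)^{2/3}\ln^{1/3}\frac{26D}\eta\Big\}\Big\rceil,\quad r=\frac{\eta\sqrt T}{13},\quad\gamma=\frac{4\rho}{\eta T},\quad\delta=\gamma r^2=\frac{4\rho\eta}{169}.\tag{3}
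$$

It uses the projection center if the first term attains the minimum, and the Steiner center otherwise. Then $T\le14D/\eta$ and $r\le D$, and Lemma 1 gives $M\le T$.

The phase starts with $S=K$, $\lambda=0$, and a new *main channel* of tolerance $r^2$. It repeats the following steps.

1. The root broadcasts a point $z$ with $\|z-\mathbf c(S)\|\le r$, taken from a fixed maximal $r$-separated subset of $K$.
2. Each node runs the conditional gradient method to find $x_i\in X_i$ with
$$\langle\nabla\varphi_i(x_i),x_i-y\rangle\le\delta\qquad\forall y\in X_i.\tag{4}$$
It sets $u_i=x_i-z$ and $V_i=\varphi_i(x_i)+\frac\gamma4\|u_i\|^2$.
3. By summing integers along the tree and broadcasting the sums, all nodes learn
$$\hat V=\frac\delta m\sum_i\lfloor V_i/\delta\rfloor,\qquad\sigma^2=r^2+\frac{r^2}m\sum_i\lceil\|u_i\|^2/r^2\rceil .$$
4. *Dual step.* If $\hat V\le\ell+19\delta$, the nodes pass $u$ through the main channel, obtain $q$, and set $\lambda_i\leftarrow\lambda_i+\gamma(u_i-q)$.
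5. *Cut step.* Otherwise they pass $u$ through a new channel of tolerance $r\sigma$, obtain $q$, and set $S\leftarrow\{y\in S:\langle q,y-z\rangle\ge3r\sigma\}$.

The phase *fails* if $S$ becomes empty. It *succeeds* after $T$ dual steps, and then returns the average of the points $x$ from those steps.

Initially, each node finds $x_i^0\in X_i$ that minimizes $f_i$ over $X_i$ to within $\rho D/2$. It subtracts a constant from $f_i$ so that $f_i(x_i^0)=0$. Set $x^{\rm out}=x^0$, $L=-\rho D/2$ and $\eta=D$. While $3\eta>\epsilon$, do the following.

- Run a phase with $\ell=L+\rho\eta$.
- If it fails, set $L\leftarrow\ell$. If it succeeds, replace $x^{\rm out}$ by its output.
- Set $\eta\leftarrow2\eta/3$.

We call this algorithm (RLC).

**Remark 1.** Computing a center involves only $K$ and at most $T$ half-spaces. It needs no communication and no private oracle, and we do not count it below. For the $\ell_1$ ball, the Steiner center is the expected solution of a linear program with a Gaussian objective, so it can be estimated by sampling.

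## IV. Convergence

**Assumption 1.** Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $\beta$-smooth. Each $X_i$ is a compact convex subset of $K$, and $K$ is known to all nodes.

**Assumption 2.** There are $x^\star\in\bigcap_iX_i$ and $\lambda^\star$ with $\sum_i\lambda_i^\star=0$ such that $-\lambda_i^\star-\nabla f_i(x^\star)\in N_{X_i}(x^\star)$ for all $i$. A positive number $\rho\ge\|\lambda^\star\|_m$ is known.

This is the KKT condition of [1], written with node multipliers. Let $f^\star=\frac1m\sum_if_i(x^\star)$ and $\operatorname{err}(x)=\|\Pi x\|_m$. We call $x$ an *$\epsilon$-solution* if

$$x_i\in X_i\ \ \forall i,\qquad\operatorname{err}(x)\le\epsilon,\qquad|f(x)-f^\star|\le\rho\epsilon .$$

Node $i$ must output $x_i$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $0<\epsilon\le D$. Let*

$$T_\epsilon=\min\Big\{\frac D\epsilon,\ \Big(\frac w\epsilon\Big)^{2/3}\ln^{1/3}\frac{2D}\epsilon\Big\}.$$

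*Then (RLC) returns an $\epsilon$-solution using*

- *$O(\Delta T_\epsilon)$ rounds;*
- *$O(m\Lambda^4w^2/\epsilon^2)$ bits in total;*
- *$O\big(D^2/\epsilon^2+\beta D^2T_\epsilon/(\rho\epsilon)\big)$ linear minimizations and gradients per node.*

In particular, $k\geq2$ rounds give accuracy $O\big(w(\Delta/k)^{3/2}\sqrt{\log k}\big)$. If only communication is counted, smoothness is unnecessary, and for large domains the width can be replaced by the entropy.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, except that the $f_i$ may be nonsmooth, with $\nabla f_i(x^\star)$ a subgradient. Allow unrestricted local computation, and let $\epsilon\le D/3$. Then a $6\epsilon$-solution can be found within the round and bit bounds of Theorem 1. If $H(t)\le At^{-p}$ for all $t>0$ and some $p>2$, then $O_p(m\Lambda^4A\epsilon^{-p})$ bits suffice.*

We now turn to lower bounds. They apply to algorithms, possibly with shared randomness, that return an $\epsilon$-solution with probability at least $2/3$ on every instance. Costs are worst-case. All hard instances have $f_i=0$, so they satisfy the assumptions for every $\beta$ and $\rho$.

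**Theorem 2.**

*(a) Rounds. Suppose $\mathcal G$ has two node sets, each of size at least $m/4$, at distance $\Delta_0\ge1$. Let $\epsilon>0$, let $b\ge1$, let $T\ge9$ be odd, and put $N=\lceil Cm^3T^2b\rceil$. There is a polytope $K$ on which every algorithm with messages of at most $b$ bits needs more than $\Delta_0T/4$ rounds. It lies in a Euclidean ball of radius $O(\epsilon T)$ and has width $O(\epsilon T^{3/2}\sqrt{\log N})$. It can be chosen either in dimension $O(T^3\log N)$, or in dimension $(T+1)N$ inside the $\ell_1$ ball of radius $O(\epsilon T^{3/2})$.*

*(b) Bits. For every $\mathcal G$ and $K$, every algorithm needs at least $\frac m{15}(H(10\epsilon)-4)$ bits.*

*(c) Oracle calls. Let $K$ be the unit $\ell_1$ ball with $n\ge\epsilon^{-2}$. If each node must output a convex combination of its oracle answers, then $\Omega(m/\epsilon^2)$ calls are needed in total.*

By (a), the class of domains with diameter at most $D$ and width at most $w$ requires

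$$\Omega\Big(\Delta_0\min\Big\{\frac D\epsilon,\ \frac{(w/\epsilon)^{2/3}}{\log^{1/3}(mbD/\epsilon)}\Big\}\Big)$$

rounds, whenever the minimum exceeds a universal constant. For paths, cycles and grids, one can take $\Delta_0=\Omega(\Delta)$. In the first version of (a) the dimension is logarithmic in $b$, so messages of length polynomial in $n$ are covered. Parts (b) and (c) adapt the classical arguments of [6] and [22].

## V. Composite Local Constraints

As in [1], let node $i$ also have a constraint $x_i\in Y_i$, where $Y_i$ is closed, convex and easy to project onto. It need not lie in $K$. We now define $\epsilon$-solutions using

$$\operatorname{err}(x)^2=\|\Pi x\|_m^2+\tfrac1m\textstyle\sum_i\operatorname{dist}(x_i,Y_i)^2 .$$

Node $i$ keeps a private multiplier $v_i$, set to zero at the start of each phase. It adds to (2) the convex, $\gamma$-smooth term

$$\psi_i(x_i)=\tfrac\gamma2\operatorname{dist}(x_i+v_i/\gamma,Y_i)^2-\tfrac1{2\gamma}\|v_i\|^2 .$$

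In each dual step it also sets

$$v_i\leftarrow v_i+\gamma\big(x_i-P_{Y_i}(x_i+v_i/\gamma)\big).\tag{5}$$

We call this algorithm (RLC-co).

**Assumption 3.** There are $x^\star\in\bigcap_i(X_i\cap Y_i)$, $\lambda^\star$ with $\sum_i\lambda_i^\star=0$, and $v_i^\star\in N_{Y_i}(x^\star)$ such that $-\lambda_i^\star-v_i^\star-\nabla f_i(x^\star)\in N_{X_i}(x^\star)$ for all $i$. A positive $\rho$ with $\rho^2\ge\|\lambda^\star\|_m^2+\|v^\star\|_m^2$ is known.

**Theorem 3.** *Under Assumptions 1 and 3, for $0<\epsilon\le D$, (RLC-co) returns an $\epsilon$-solution within the bounds of Theorem 1. The bound on linear minimizations also applies to projections onto $Y_i$.*

## VI. Examples

Here $\epsilon$ is below a small constant, and $b$ and $\Delta_0$ are as in Theorem 2.

**Sparse vectors.** The unit $\ell_1$ ball has $D=2$ and $w\le\sqrt{2\ln(2n)}$. Also $H(10\epsilon)\ge c\,\epsilon^{-2}\log n$ when $n\ge\epsilon^{-3}$ [23]. For fixed $\beta/\rho$ we obtain the following bounds.

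| Resource | (RLC) | Lower bound | Condition for the lower bound |
|---|---|---|---|
| Rounds | $O\big(\Delta\epsilon^{-2/3}(\log n\log\frac1\epsilon)^{1/3}\big)$ | $\Omega(\Delta_0\epsilon^{-2/3})$ | $b\le cn\epsilon^2/m^3$ |
| Total bits | $O(m\Lambda^4\epsilon^{-2}\log n)$ | $\Omega(m\epsilon^{-2}\log n)$ | $n\ge\epsilon^{-3}$ |
| Calls per node | $O(\epsilon^{-2})$ | $\Omega(\epsilon^{-2})$ on average | as in Theorem 2(c) |

**Matrix completion.** The example in [1] has a nuclear norm constraint and private entrywise bounds, which play the role of the $Y_i$. The unit nuclear norm ball in $\mathbb R^{d\times d}$ has $D=2$ and $w\le2\sqrt d$. Under Assumption 3, (RLC-co) uses $O(\Delta/\epsilon)$ rounds and $O(m\Lambda^4d/\epsilon^2)$ bits. For $d\gg\Lambda^4/\epsilon^2$, the whole run is therefore cheaper than sending one dense matrix per node.

Conversely, $H(10\epsilon)\ge cd/\epsilon^2$ for $d\ge\epsilon^{-2}$ [24], so general private subsets of this ball require $\Omega(md/\epsilon^2)$ bits. The matrices supported on one column form a Euclidean unit ball. Hence $\Omega(\Delta_0/\epsilon)$ rounds are required when $d\ge C\epsilon^{-3}\log(mb/\epsilon)$.

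**Other norm balls.** Fix $1<q<2$ and $p=2q/(2-q)$. The unit $\ell_q$ ball satisfies the entropy hypothesis of Corollary 1 with $A=O_q(\log 2n)$, and the unit Schatten-$q$ ball with $A=O_q(d)$. These estimates are sharp at scale $\epsilon$ in sufficiently high dimension [23], [24]. There, Corollary 1 and Theorem 2(b) determine the bit complexity up to a factor $O_q(\Lambda^4)$.

## VII. Conclusion

When the private sets lie in a known domain of small Gaussian width, a conditional gradient method converges at rate $\tilde O((\Delta/k)^{3/2})$ in communication rounds. On high-dimensional $\ell_1$ balls, and under the conditions in Section VI, one method is nearly optimal in rounds, bits and oracle calls.

Some questions remain. The method needs a spanning tree and a center computation at the root, and we do not know a gossip version. On the $\ell_1$ ball itself, our round lower bound covers only messages of sublinear length. Our bit bounds do not match on every domain; the Euclidean ball is an exception.

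## Appendix

We prove the two lemmas and then Theorem 3. Theorem 1 is the case $Y_i=\mathbb R^n$, in which $v_i=0$ and $\psi_i=0$. Corollary 1 and Theorem 2 come last.

### Proof of Lemma 1

For projection centers $z_j=P_{S_j}(z_0)$, the inclusion $z_j\in S_{j-1}$ gives

$$\|z_j-z_0\|^2\ge\|z_{j-1}-z_0\|^2+\|z_j-z_{j-1}\|^2.$$

Hence $Mr^2\le D^2$.

For Steiner centers, let $\chi=h_{S_{j-1}}-h_{S_j}\ge0$ and $a=\mathbb E\chi(g)=w(S_{j-1})-w(S_j)$. Almost everywhere, $\nabla\chi$ is a difference of two points of $K$. The Gaussian Poincaré inequality therefore gives $\mathbb E\chi^2\le a^2+D^2$.

Let $\zeta\sim\mathcal N(0,1)$ be the component of $g$ along $\mathbf c(S_{j-1})-\mathbf c(S_j)$. For $t\geq0$ we have $\mathbb E(\zeta-t)_+^2\le e^{-t^2/2}$, so

$$r\le\mathbb E[\zeta\chi]\le ta+\mathbb E[(\zeta-t)_+\chi]\le ta+e^{-t^2/4}(a+D).$$

Take $t=2\sqrt{\ln(2D/r)}\ge1$. Then $r/2\le(t+\frac12)a$, so $a\ge r/(3t)$. The decreases in width sum to at most $w$, so $M\le3tw/r$. ∎

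### Proof of Lemma 2

Take $a_j$ from (F2), and put $c_j=\ln(j+1)/(Cw^2)$ with the same constant. Then $c_j\|a_j\|^2\le1$, and the index $j$ has a self-delimiting code of $O(w^2c_j)$ bits. Let

$$\theta=\frac\tau{2\Lambda},\qquad\nu=\frac\theta\Lambda,\qquad\theta_l=2^l\theta,\qquad\nu_l=2^l\nu .$$

*Quantizers.* A quantizer of rank $l$ stores a residual $\xi$, initially zero, which it keeps between uses. It receives vectors one at a time and adds each to $\xi$. After each addition, and while some $j$ has $\langle a_j,\xi\rangle>\theta_l$, it emits the least such $j$ and subtracts $\nu_lc_ja_j$ from $\xi$. The emitted *item* represents the vector $\nu_lc_ja_j$ and has *mass* $\nu_lc_j$. The sequence of items is a *stream* of rank $l$.

Emitting an item of mass $\mu$ decreases $\|\xi\|^2$ by at least

$$2\mu\theta_l-\mu^2\|a_j\|^2\ge\mu(2\theta_l-\nu_l).$$

So the loop terminates, and afterwards $\|\xi\|_K\le\theta_l$ by (F2). Receiving an item of lower rank and mass $\mu$ increases $\|\xi\|^2$ by at most $\mu(2\theta_l+\nu_l)$. Receiving $u\in K-K$ increases it by at most $2\theta_l+\|u\|^2$. Since $\|\xi\|^2\ge0$, two bounds follow.

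- A rank-0 quantizer with inputs $u^1,\dots,u^t\in K-K$ emits mass at most $\sum_j(2+\|u^j\|^2/\theta)$.
- A quantizer fed with items of lower rank emits at most $\frac{2\Lambda+1}{2\Lambda-1}$ times the mass it receives.

We will also use

$$\Big(\frac{2J+1}{2J-1}\Big)^J\le e^{2J/(2J-1)}<4\qquad(J\ge2).\tag{6}$$

*Wiring.* The following wiring is fixed in advance. Each node feeds its input to a rank-0 quantizer and collects the streams sent by its children. For $l=0,1,\dots$ it pairs up its rank-$l$ streams and feeds each pair to a new quantizer of rank $l+1$. If the number of rank-$l$ streams is odd, one is left over and is sent to the parent. Whenever possible, the leftover is a stream created at this node.

The root feeds its leftovers to a final quantizer of rank $\Lambda$ and broadcasts the output. We let $mq^j$ be the sum of the vectors this quantizer emits during use $j$. One upward pass and one broadcast take at most $2\Delta$ rounds.

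*Error.* For $l<\Lambda$, the streams of rank $l$ originate from disjoint sets of $2^l$ nodes, so there are at most $m/2^l$ of them. The vector $m\sum_{j\le t}(\bar u^j-q^j)$ is the sum of all residuals. Its seminorm is therefore at most

$$\Lambda m\theta+2^\Lambda\theta\le(\Lambda+2)m\theta\le m\tau.$$

*Distance traveled.* We claim that a rank-$l$ stream crosses at most $2^l$ edges. The final stream crosses $m-1<2^\Lambda$ edges. Suppose another stream passes unmerged through $k$ consecutive nodes after the one that created it. By the leftover rule, none of them creates a rank-$l$ stream. For $l=0$ this forces $k=0$.

For $l\ge1$, count the nodes represented in the outgoing streams of rank below $l$. This count grows at each of the $k$ nodes, because each adds its own input and promotes nothing to rank $l$. It never exceeds $2^l-1$, because an upward edge carries at most one stream of each rank. Thus $k+1\le2^l$.

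*Bits.* The total mass emitted at rank 0 is at most

$$\mu_0=m\sum_{j\le t}(2+\|u^j\|_m^2/\theta).$$

By (6), the total mass at each rank is at most $4\mu_0$. Items of rank $l$ thus take $O(w^2\mu_0/\nu_l)$ bits to encode, and $O(w^2\mu_0/\nu)$ bits over all the edges they cross. Summing over ranks gives $O(\Lambda w^2\mu_0/\nu)$, which is within the stated bound. End-of-message markers add $O(m\Lambda)$ bits per use. ∎

### Proof of Theorem 3

Let $\Psi(x)=f(x)+2\rho\operatorname{err}(x)$. For $x_i\in X_i$, Assumption 3 and convexity give

$$0\le f_i(x_i)-f_i(x^\star)+\langle\lambda_i^\star,x_i-x^\star\rangle+\langle v_i^\star,x_i-P_{Y_i}(x_i)\rangle .$$

Average over $i$, and use $\sum_i\lambda_i^\star=0$ and the Cauchy–Schwarz inequality. This yields

$$f(x)\ge f^\star-\rho\operatorname{err}(x),\qquad\Psi(x)\ge f^\star+\rho\operatorname{err}(x).\tag{7}$$

It therefore suffices to reach $\Psi(x^{\rm out})\le f^\star+\rho\epsilon$.

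**Lemma 3.** *Under the assumptions of Theorem 3, a phase ends within $2T$ iterations. If it fails, then $f^\star>\ell$. If it succeeds, its output satisfies $\Psi\le\ell+\rho\eta$. In either case, if $\ell\le f^\star+\rho\eta$, then the sum of $\|u\|_m^2$ over its dual steps is at most $338\,Tr^2$.*

*Proof.* In any iteration, write $s=\|u\|_m$ and

$$V=\frac1m\sum_iV_i=f(x)+\frac1m\sum_i\psi_i(x_i)+\langle\lambda,u\rangle_m+\frac{3\gamma}4s^2 .$$

Then $V-\delta\le\hat V\le V$ and $s^2+r^2\le\sigma^2\le s^2+2r^2$. The mean $\bar\lambda$ is $\gamma$ times the cumulative error of the main channel. Hence, at all times,

$$\|\bar\lambda\|_K\le\gamma r^2=\delta .\tag{8}$$

*Cuts are deep.* Suppose $y$ remains in $S$ after a cut step. Since $y-z\in K-K$ and $\|\bar u-q\|_K\le r\sigma$, we have $\langle\bar u,y-z\rangle\ge2r\sigma$. As $\|\bar u\|\le s\le\sigma$, this gives $\|y-z\|\ge2r$. So $y$ is at distance at least $r$ from the previous center. By Lemma 1, at most $T$ cut steps leave $S$ nonempty. The bound of $2T$ iterations follows.

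*Cuts are valid if $f^\star\le\ell$.* Since $x^\star\in Y_i$, we have $\psi_i(x^\star)\le0$. Convexity of $f_i+\psi_i$ and (4) give

$$f_i(x^\star)\ge f_i(x_i)+\psi_i(x_i)-\langle\lambda_i+\gamma u_i,x^\star-x_i\rangle-\delta .$$

Substitute $x^\star-x_i=(x^\star-z)-u_i$, average over $i$, and apply (8). We obtain

$$\gamma\langle\bar u,x^\star-z\rangle\ge V-f^\star+\frac\gamma4s^2-2\delta .$$

In a cut step, $V-f^\star>19\delta$. Therefore

$$\langle\bar u,x^\star-z\rangle\ge\frac{s^2}4+17r^2\ge\frac{\sigma^2}4+16r^2\ge4r\sigma .$$

Thus $\langle q,x^\star-z\rangle\ge3r\sigma$. The point $x^\star$ stays in $S$, and the phase cannot fail.

*Dual steps telescope.* Let $E=(\|\Pi\lambda\|_m^2+\|v\|_m^2)/(2\gamma)$, and mark values after a dual step by $+$. All nodes subtract the same $q$, so $\Pi\lambda^+=\Pi\lambda+\gamma\Pi u$ holds exactly. By (5), $\psi_i(x_i)=(\|v_i^+\|^2-\|v_i\|^2)/(2\gamma)$. Hence

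$$E^+-E=\frac1m\sum_i\psi_i(x_i)+\langle\lambda,u\rangle_m-\langle\bar\lambda,\bar u\rangle+\frac\gamma2\|\Pi u\|_m^2 .$$

Now use (8), $\bar u\in K-K$, $\|\Pi u\|_m\le s$ and $V\le\ell+20\delta$. They give

$$f(x)+E^+-E+\frac\gamma4s^2\le\ell+21\delta .\tag{9}$$

Let $\hat x$ be the average of the points $x$ from the first $t\ge1$ dual steps. Since $\Pi u=\Pi x$, after these steps $\Pi\lambda=\gamma t\,\Pi\hat x$. By (5), $\hat x_i-v_i/(\gamma t)$ is an average of points of $Y_i$. It follows that

$$E\ge\frac{\gamma t^2}2\operatorname{err}(\hat x)^2\ge2\rho t\operatorname{err}(\hat x)-\frac{2\rho^2}\gamma .$$

Cut steps do not change $E$, and $E=0$ initially. Sum (9), and use convexity of $f$, $21\delta\le\rho\eta/2$ and $2\rho^2/\gamma=T\rho\eta/2$:

$$t\,\Psi(\hat x)+\frac\gamma4\sum s^2\le t\Big(\ell+\frac{\rho\eta}2\Big)+\frac{T\rho\eta}2 .\tag{10}$$

For $t=T$ this gives $\Psi(\hat x)\le\ell+\rho\eta$. If $\ell\le f^\star+\rho\eta$, then (7) and (10) give, for every $t\le T$,

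$$\sum s^2\le8T\rho\eta/\gamma=338\,Tr^2.\qquad∎$$

We return to Theorem 3.

*Correctness.* We claim that the outer loop maintains

$$L\le f^\star,\qquad\Psi(x^{\rm out})\le L+3\rho\eta .$$

Initially $f^\star\ge-\rho D/2$ by the choice of $x^0$. Also $\|\Pi x^0\|_m^2\le D^2/2$ and $\operatorname{dist}(x_i^0,Y_i)\le\|x_i^0-x^\star\|\le D$. So $\Psi(x^0)\le\frac52\rho D$, as required.

By Lemma 3, either outcome of a phase preserves $L\le f^\star$ and leaves $\Psi(x^{\rm out})-L\le2\rho\eta$. This is the claim for the next value of $\eta$. At termination, $\Psi(x^{\rm out})\le f^\star+\rho\epsilon$. Moreover, every phase has $\ell\le f^\star+\rho\eta$.

*Rounds and oracle calls in a phase.* Each iteration takes $O(\Delta)$ rounds, so a phase takes $O(\Delta T)$. Note that $T/r^2=169/\eta^2$. Since $\varphi_i$ is $(\beta+2\gamma)$-smooth, (F3) bounds the calls per node by

$$O\Big(T+\frac{T(\beta+\gamma)D^2}\delta\Big)=O\Big(\frac{D^2}{\eta^2}+\frac{\beta D^2T}{\rho\eta}\Big).$$

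Each evaluation of $\varphi_i$ or its gradient uses one projection onto $Y_i$.

*Bits for vectors.* By (F1), each broadcast of $z$ costs $O(mw^2/r^2)$ bits. Since $\sigma\ge\max\{s,r\}$, Lemma 2 bounds the cost of each cut step by $O(m\Lambda^4w^2/r^2)$. By Lemmas 2 and 3, all dual steps together cost

$$O\Big(m\Lambda T+m\Lambda^4w^2\Big(\frac{\sum s^2}{r^4}+\frac T{r^2}\Big)\Big)=O\Big(\frac{m\Lambda^4w^2T}{r^2}\Big).$$

The total for the phase is $O(m\Lambda^4w^2/\eta^2)$.

*Bits for scalars.* Let $\kappa=D/\eta\ge1$. Each dual step changes $\lambda_i-\bar\lambda$ by at most $\gamma D$ in norm. Also

$$\|v_i^+\|=\gamma\operatorname{dist}(x_i+v_i/\gamma,Y_i)\le\|v_i\|+\gamma D.$$

Together with (8), this shows that $|\varphi_i-f_i|=O(\gamma T^2D^2)=O(\kappa^4\delta)$ on $K$. By (4), $\varphi_i(x_i)\le\varphi_i(x_i^0)+\delta$. By normalization, $f_i(x_i^0)=0$ and $f_i(x_i)\ge-\rho D/2$. Hence $|V_i|/\delta=O(\kappa^4)$, and also $\|u_i\|^2/r^2=O(\kappa^2)$. Step 3 thus costs $O(mT\log(2m\kappa))=O(m\Lambda\kappa^2)$ bits per phase. Since $D=O(w)$, this is within the previous bound.

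*Summing over phases.* The values of $\eta$ decrease geometrically and stay above $\epsilon/3$. Each bound above is therefore dominated by a geometric series, whose sum has the order stated in Theorem 1. Initialization needs no communication and $O(1+\beta D/\rho)$ calls. ∎

### Proof of Corollary 1

Let $K'\subseteq K$ be compact and convex, with every point of $K$ within $\epsilon$ of $K'$. Its diameter is at least $D-2\epsilon\ge\epsilon$. Consider (1) with all constraint sets equal to $K'$ and with the smooth convex costs

$$F_i(y_i)=\min_{x_i\in X_i}\Big\{f_i(x_i)+\frac\rho{2\epsilon}\|x_i-y_i\|^2\Big\}.$$

Let $F$ be their average. Evaluating at a point of $K'$ within $\epsilon$ of $x^\star$ shows that the optimal value satisfies $F^\star\le f^\star+\rho\epsilon/2$.

Given $y$, let $x$ collect the minimizers above and put $a=\|x-y\|_m$. Inequality (7) does not need smoothness, so

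$$F(y)=f(x)+\frac{\rho a^2}{2\epsilon}\ge f^\star-\rho(\operatorname{err}(y)+a)+\frac{\rho a^2}{2\epsilon}.\tag{11}$$

At an optimal consensus point $y^\star$, (11) gives $a\le3\epsilon$. The gradients $G_i=\nabla F_i(y^\star)=\frac\rho\epsilon(y^\star-x_i)$ thus satisfy $\|G\|_m\le3\rho$. So the new problem satisfies Assumption 2, with multiplier $-\Pi G$ and bound $3\rho$.

Theorem 1 returns $y$ with $\operatorname{err}(y)\le\epsilon$ and $F(y)\le f^\star+\frac72\rho\epsilon$. By (11), the corresponding $x$ has $a\le5\epsilon$, so $\operatorname{err}(x)\le6\epsilon$. Together with $f(x)\le F(y)$ and (7), this shows that $x$ is a $6\epsilon$-solution.

Taking $K'=K$ proves the first claim. For the second, let $K'$ be the convex hull of a maximal $\epsilon$-separated subset of $K$. Dudley's inequality, applied to that finite set, gives

$$w(K')\le C\Big(\epsilon\sqrt{A\epsilon^{-p}}+\int_\epsilon^\infty\sqrt{At^{-p}}\,dt\Big)=O_p\big(\epsilon\sqrt{A\epsilon^{-p}}\big).\qquad∎$$

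### Proof of Theorem 2

**(a)** In *pointer chasing*, Alice holds a map $\pi_A:[N]\to[N]$ and Bob holds $\pi_B:[N]\to[N]$. Set $p_0=1$. Let $p_t=\pi_A(p_{t-1})$ for odd $t$, and $p_t=\pi_B(p_{t-1})$ for even $t\ge2$. We use the following result [19, Cor. 1.3].

> A randomized protocol with at most $T-1$ messages, in which Alice speaks first, needs $\Omega(N/T)$ bits to compute $p_T\bmod2$ with error at most $1/3$.

*The instance.* Choose unit vectors $g_1,\dots,g_N$ with $|\langle g_p,g_{p'}\rangle|\le1/(2T)$ for $p\ne p'$. By Hoeffding's inequality, normalized random sign vectors in dimension $O(T^2\log N)$ have this property with positive probability. The standard basis of $\mathbb R^N$ has it too. Let $\alpha=128\epsilon\sqrt T$ and

$$K=\{(y_0,\dots,y_T):y_t\in\alpha\operatorname{conv}\{g_1,\dots,g_N\}\ \ \forall t\}.$$

This set lies in the Euclidean ball of radius $\alpha\sqrt{T+1}$ and has width at most $(T+1)\alpha\sqrt{2\ln N}$. With the standard basis, it lies in the $\ell_1$ ball of radius $(T+1)\alpha$. Define

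$$
\begin{aligned}
X^A&=\{y\in K:\ y_0=\alpha g_1,\ \ (y_{t-1},y_t)\in\alpha\operatorname{conv}\{(g_p,g_{\pi_A(p)})\}_p\text{ for odd }t\},\\
X^B&=\{y\in K:\ (y_{t-1},y_t)\in\alpha\operatorname{conv}\{(g_p,g_{\pi_B(p)})\}_p\text{ for even }t\ge2\}.
\end{aligned}
$$

Let $U_A$ and $U_B$ be the two node sets. Their nodes hold $X^A$ and $X^B$ respectively, and all other nodes hold $K$. The point $(\alpha g_{p_t})_t$ lies in every set.

*An $\epsilon$-solution reveals $p_T$.* Let $y\in X^A$ and $y'\in X^B$ be the averages of the outputs over $U_A$ and $U_B$. Each is within $2\epsilon$ of $\bar x$, so $\|y-y'\|\le4\epsilon$. Put $d_t(y)=\alpha-\langle y_t,g_{p_t}\rangle\ge0$.

For odd $t$, write $(y_{t-1},y_t)$ as a convex combination as in the definition of $X^A$. Let $\mu$ be the weight of $p=p_{t-1}$. Then

$$d_{t-1}(y)\ge\alpha(1-\mu)\Big(1-\frac1{2T}\Big),\qquad d_t(y)\le\alpha(1-\mu)\Big(1+\frac1{2T}\Big).$$

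So $d_t(y)\le\frac{2T+1}{2T-1}d_{t-1}(y)$. The same holds for $y'$ at even $t\ge2$. Moreover, $d_0(y)=0$ and $|d_t(y)-d_t(y')|\le\|y_t-y_t'\|$. Alternating between $y$ and $y'$ and using (6), we get

$$d_T(y)\le4\sum_{t=1}^{T-1}\|y_t-y'_t\|\le16\epsilon\sqrt T=\alpha/8 .$$

Therefore $\|y_T/\alpha-g_{p_T}\|^2\le2d_T(y)/\alpha\le1/4$. Distinct vectors $g_p$ are more than $1$ apart, so $y$ determines $p_T$.

*Simulation.* Suppose an algorithm uses $R\le\Delta_0T/4$ rounds. Alice knows the data of every node outside $U_B$. Suppose she also knows all messages sent by $U_B$ through round $j\Delta_0$. By induction on the round, she can compute the messages of any node at distance $h$ from $U_B$ through round $j\Delta_0+h$. In particular, she can compute those of $U_A$ through round $(j+1)\Delta_0$. The same holds for Bob with the roles exchanged.

For each block of $\Delta_0$ rounds, Alice therefore sends the messages of $U_A$, and Bob replies with those of $U_B$. At the end, Alice computes $y$ and announces $p_T\bmod2$. This protocol has $2\lceil R/\Delta_0\rceil+1\le T/2+3\le T-1$ messages. It uses at most $m^2R(b+1)+1=O(m^3Tb)$ bits. For large enough $C$ in the definition of $N$, this contradicts the quoted bound.

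**(b)** Let a set $U$ of $\lceil m/2\rceil$ nodes hold $X_i=\{p\}$. Let the remaining set $W$, of size at least $m/3$, hold $K$. An $\epsilon$-solution has $\|p-\bar x\|^2\le2\epsilon^2$, so

$$\frac1{|W|}\sum_{i\in W}\|x_i-p\|^2\le(\sqrt3+\sqrt2)^2\epsilon^2\le10\epsilon^2.\tag{12}$$

Hence at least half of the nodes of $W$ are *correct*, meaning $\|x_i-p\|<5\epsilon$.

Draw $p$ uniformly from a largest $10\epsilon$-separated subset of $K$. The expected number of correct nodes in $W$ is at least $|W|/3$. Let $h=\lfloor H(10\epsilon)\rfloor-4$, which we may assume is nonnegative. Once the randomness is fixed, each received string makes a given node of $W$ correct for at most one $p$. So the probability that this node is correct and receives at most $h$ bits is at most $2^{h+1-H(10\epsilon)}\le1/8$.

In expectation, at least $(\frac13-\frac18)|W|\ge m/15$ nodes therefore receive at least $h+1\ge H(10\epsilon)-4$ bits.

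**(c)** Use the sets $U$ and $W$ from (b), with $p=(1/n,\dots,1/n)$. Let the nodes of $W$ hold the probability simplex, with an oracle that returns vertices. A convex combination $x_i$ of $k_i$ vertices satisfies $\|x_i-p\|^2\ge1/k_i-1/n$. By (12), the mean of $1/k_i$ over $W$ is at most $11\epsilon^2$. Jensen's inequality gives $\sum_{i\in W}k_i\ge m/(33\epsilon^2)$. ∎
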